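# Personalized Alignment from Short Sessions: The Minimax Value of Occasional Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized reward models share a representation and give each user a linear head, but many users supply too few comparisons for a head to be fitted. We determine what these users are worth. Suppose $U$ *visitors* give $m$ comparisons each, $L$ *regulars* give $n$ each, and the $J$-dimensional representation lies in an arbitrary class of log-cardinality $D$. For $2\le m\le 2\sqrt J$ and a known slate distribution, the squared minimax temperature-zero regret of the regulars is of order

$$
\frac Jn+\min\left\{\frac{D}{nL},\ \frac{J}{\sqrt{nL}}+\frac1m\sqrt{\frac{JD}{U}}\right\},
$$

capped at a constant. The upper bound holds up to a logarithm for every population, with no diversity or gap condition. The lower bound matches it up to an arbitrarily small power of $J$ when $L\ge J$ and $n,U$ are polynomial in $J$. Visitors can therefore pay the whole cost of the representation class except for the term $J/\sqrt{nL}$, which no number of bounded-length sessions removes.

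## 1 Introduction

People disagree about which response to a prompt is best. A common way to model this is to learn reward features from everyone and a short vector of weights for each person (Bose et al., 2025; Shenfeld et al., 2025; Barreto et al., 2025). Such models do not reliably beat a single pooled reward model (Rezk et al., 2025; Eldagla et al., 2026), so one would like to know what data personalization requires.

Kang (2026a) poses this question for general representation classes and answers it with a user-diversity condition. That condition, however, always holds under the paper's standing assumptions. Its lemma on the automatic fixed-scale loss gap proves item (iii) of its fixed-scale minimax characterization, and item (iii) is shown there to be equivalent to diversity. The condition thus cannot separate easy problems from hard ones. Its rates also describe a fixed set of users who are each observed indefinitely.

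We study how the answer depends on the way feedback is spread over users. With only $L$ long-term users, joint maximum likelihood has squared error of order $J/n+D/(nL)$. When the representation is a large network, $D$ is enormous. Occasional users are plentiful, but fitting their heads costs $J/m$, which is vacuous for short sessions. With logistic feedback, even infinitely many short sessions need not identify the representation.

We give matching upper and lower bounds for this problem. The three terms of the rate with visitors have separate meanings.

- $J/n$ is the cost of learning a head when the representation is known.
- $m^{-1}\sqrt{JD/U}$ is the cost of the class, and visitors pay it. Their data reduce any class to a list of log-size $\widetilde O(J^2/\alpha)$ that contains a representation of squared error $\alpha$.
- $J/\sqrt{nL}$ is the cost of choosing from that list. We show that it is unavoidable by hiding nearly $J^2/\alpha$ decision-relevant bits from all short sessions.

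The closest earlier result is by Kong et al. (2020), who combine light and heavy tasks for finite mixtures of linear regressions with isotropic inputs. We allow arbitrary representation classes, input distributions and populations, with multinomial-logit feedback. To our knowledge, neither the list bound nor the third term was known.

Sections 2 and 3 fix the model and the criterion. Section 4 gives the learner and the upper bound, and Section 5 gives the lower bound. Appendix A discusses related work. Appendices B–D contain the full proofs.

## 2 Setup

### 2.1 Interaction model (contexts, users, slates)

A slate is $z=(x,a_1,\dots,a_K)$, with $K\ge2$. The context $x$ has law $d_0$, and the responses are i.i.d. from a reference policy $\pi_0(\cdot\mid x)$. Let $\nu$ be the law of $z$.

**Users.** Heads are drawn independently from an unknown distribution $\mu$ on a known set $\Lambda\subset\mathbb R^J$. Each of $U$ visitors answers $m$ independent slates, and each of $L$ regulars answers $n$. The learner knows which answers come from the same user. It outputs one score function for each regular.

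### 2.2 Preference model and feedback

Let $\Phi$ be a known class of maps $\phi(x,a)\in\mathbb R^J$, and write $R_{\phi,\lambda}=\langle\lambda,\phi\rangle$. For an unknown $\phi^\star\in\Phi$, a user with head $\lambda$ picks $y\in[K]$ with probability proportional to $\exp R_{\phi^\star,\lambda}(x,a_y)$. The case $K=2$ is the Bradley–Terry model.

## 3 Decision framework

### 3.1 Temperature-zero regret

Following Kang (2026a,b), we evaluate a score $\widehat R$ through its top-ranked response $\hat a(x)$ in the support of $\pi_0(\cdot\mid x)$:

$$
\mathcal G(\widehat R;R)=\mathbb E_x\Big[\max_{a\in\operatorname{supp}\pi_0(\cdot\mid x)}R(x,a)-R(x,\hat a(x))\Big].
$$

Let $f_R(z)\in\mathbb R^K$ be the vector of scores on $z$, minus its mean. Norms and inner products of functions are those of $\mathbb L=L^2(\nu;\mathbb R^K)$. Then

$$
\|f_{\widehat R}-f_R\|^2=(K-1)\,\mathbb E_x\operatorname{Var}_{\pi_0}(\widehat R-R).
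$$

Our upper bounds control this error for arbitrary action spaces. If every supported response has reference probability at least $1/M$, then also

$$
\mathcal G(\widehat R;R)^2\le 2M\|f_{\widehat R}-f_R\|^2. \tag{1}
$$

To see this, let $\Delta$ be the $\pi_0$-centered version of $\widehat R-R$ and let $a^\star$ be optimal at $x$. The regret at $x$ is at most $\Delta(\hat a)-\Delta(a^\star)$, whose square is at most $2M\operatorname{Var}_{\pi_0}\Delta$.

### 3.2 Structural conditions

**(C1) Bounded class.** We have $\Lambda\subset[-1,1]^J$, every $\phi\in\Phi$ takes values in $[-B,B]^J$, and $|R_{\phi,\lambda}|\le B$ for all $\lambda\in\Lambda$. Also $\log|\Phi|\le D$, where $D\ge1$.

**(C2) Known slate law.** The learner knows $\nu$. That is, unlabeled slates are treated as free.

The two boxes in (C1) are a normalization. For compact $\Lambda$ they follow from bounded rewards by using a maximum-determinant basis drawn from $\Lambda$.

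An infinite class can be replaced by a cover that approximates rewards uniformly within $(Um+Ln)^{-2}$. This changes the law of the data by $O(1/n)$ in total variation, which the rate absorbs.

Nothing is assumed about $\mu$. In upper bounds, $C$ denotes a constant depending only on $B$ and $K$.

### 3.3 Reference-slate MNL loss

Write $\operatorname{lse}(v)=\log\sum_ke^{v_k}$ and $\ell(v,y)=\operatorname{lse}(v)-v_y$. Put $\kappa=e^{-2B}/K$. For centered vectors $v,v'$ whose coordinates have range at most $2B$,

$$
\tfrac\kappa2|v'-v|^2\le \operatorname{lse}(v')-\operatorname{lse}(v)-\langle\operatorname{softmax}(v),v'-v\rangle\le\tfrac12|v'-v|^2. \tag{2}
$$

This holds because the Hessian form of $\operatorname{lse}$ along the segment is a variance under probabilities that are all at least $\kappa$.

Abbreviate $f_{\phi,\lambda}=f_{R_{\phi,\lambda}}$. The *choice function* $s_{\phi,\lambda}=\operatorname{softmax}\circ f_{\phi,\lambda}$ has norm at most one. We write $s_\lambda=s_{\phi^\star,\lambda}$. The error of a representation is

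$$
\mathcal E_\mu(\phi)=\mathbb E_{\lambda\sim\mu}\|f_{\phi,\lambda}-f_{\phi^\star,\lambda}\|^2.
$$

## 4 Alignment from short sessions

### 4.1 Shortlist learning

Visitors cannot in general select a single representation. Take three contexts and two responses, and describe a user by the vector $\tanh(F/2)$, where $F$ lists the three reward gaps. Let $u=(\frac12,0,\frac12)$ and $v=(0,\frac12,\frac12)$.

The uniform populations on $\{\pm u,\pm v\}$ and on $\{(\pm u\pm v)/\sqrt2\}$ have equal first and second moments. Two comparisons per user therefore cannot distinguish them. Both have rank two, but only the first lies in the plane $F_3=F_1+F_2$.

Our learner accordingly outputs a list. Fix an integer $N\ge3$ and put $\iota=\log(3JN)$. Choose $\Lambda_N\subset\Lambda$ of size at most $(2JN)^J$ so that each $\lambda\in\Lambda$ has a rounding $\lambda^\circ\in\Lambda_N$ with $|\lambda-\lambda^\circ|_\infty\le1/(JN)$.

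If $D\le JN\iota$, return $\mathcal S=\Phi$. Otherwise, if $U<41D$, return any one element of $\Phi$. In the remaining case proceed as follows.

1. **Candidates and tests.** Let $\mathcal P$ consist of the orthogonal projections onto $\operatorname{span}(s_{\phi,\lambda_1},\dots,s_{\phi,\lambda_N})$, for $\phi\in\Phi$ and $\lambda_i\in\Lambda_N$. Let $\mathcal W$ consist of the subspaces
$$
W_{\phi,\phi'}=\{f_{\phi,\lambda}-f_{\phi',\lambda}:\lambda\in\mathbb R^J\},
$$
each of dimension at most $J$. Write $\Pi_W$ for the projection onto $W$, and define
$$
\omega(P,W)=\mathbb E_\mu\|\Pi_W(I-P)s_\lambda\|^2.
$$

2. **Estimate $\omega$.** Take an orthonormal basis $(w_j)$ of $W$ and put $g_j=(I-P)w_j$. For a visitor with data $(z_i,y_i)_{i\le m}$, set
$$
v_i=\big(g_j(z_i)_{y_i}\big)_j,\qquad X=\frac1{m(m-1)}\sum_{i\ne i'}\langle v_i,v_{i'}\rangle.
$$
Split the visitors into $\lceil40D\rceil$ equal groups, discarding the remainder. Let $\widehat\omega(P,W)$ be the median of the group means of $X$.

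3. **Choose a projection.** Let $\widehat P$ minimize $\max_W\widehat\omega(P,W)$ over $\mathcal P$.

4. **Enumerate synthetic panels.** For each $(\lambda_1,\dots,\lambda_N)\in\Lambda_N^N$, consider the space
$$
E=\Big\{\big(\textstyle\sum_j\lambda_{ij}\tau_j\big)_{i\le N}:\ \tau_1,\dots,\tau_J\in\operatorname{range}\widehat P\Big\}\subset\mathbb L^N,
$$
with squared norm $\frac1N\sum_i\|\tilde s_i\|^2$. Take a $1/N$-net of its unit ball of size at most $(3N)^{JN}$, which exists because $\dim E\le JN$. For each net point $\tilde s$, add to $\mathcal S$ one minimizer over $\phi\in\Phi$ of
$$
\frac1N\sum_{i=1}^N\Big[\int\operatorname{lse}(f_{\phi,\lambda_i})\,d\nu-\langle\tilde s_i,f_{\phi,\lambda_i}\rangle\Big]. \tag{3}
$$

**Theorem 4.1 (A shortlist whose size does not depend on the class).** *Assume (C1)–(C2) and $2\le m\le2\sqrt J$. For every $N\ge3$, $\phi^\star$ and $\mu$, the list satisfies $\log|\mathcal S|\le2JN\iota$ and*

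$$
\mathbb E\min_{\phi\in\mathcal S}\mathcal E_\mu(\phi)\le C\left(\frac{J\iota}N+\frac1m\sqrt{\frac{JD}U}\right).
$$

*Proof sketch.* Choice functions need not lie near any low-dimensional subspace. Still, some $N$ of them span a subspace outside which each single direction carries energy $O(\log N/N)$. Step 3 finds a subspace that is nearly as good on all tests.

The MNL loss is linear in the label, and two representations differ in only $J$ directions. Projecting the labels therefore barely changes comparisons between representations, even when it badly distorts individual users. The projected loss is described by $O(JN)$ numbers, and Step 4 enumerates them. See Appendix C.1. ∎

### 4.2 Main upper bound

The *shortlist learner* minimizes the regulars' empirical MNL loss over $(\phi,\lambda_1,\dots,\lambda_L)\in\mathcal S\times\Lambda_N^L$, with $N=\lceil\sqrt{nL}\rceil+2$. Define

$$
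\mathfrak r=\min\left\{1,\ \frac Jn+\min\Big\{\frac D{nL},\ \frac J{\sqrt{nL}}+\frac1m\sqrt{\frac{JD}U}\Big\}\right\}.
$$

When the inner minimum is $D/(nL)$, the learner uses $\mathcal S=\Phi$.

**Theorem 4.2 (Upper bound for every population).** *Assume (C1)–(C2) and $2\le m\le2\sqrt J$. Let $R_l$ be the reward of regular $l$ and $\widehat R_l$ the fitted score. For every $\phi^\star$ and $\mu$,*

$$
\mathbb E\,\frac1L\sum_{l=1}^L\|f_{\widehat R_l}-f_{R_l}\|^2\le C\,\mathfrak r\log(3JnL).
$$

*Under the hypothesis of (1), the expected average temperature-zero regret is at most $C\sqrt{M\,\mathfrak r\log(3JnL)}$.*

*Proof sketch.* Up to logarithms, the list costs $J/N$ in approximation and $JN/(nL)$ in selection. These balance at $N=\sqrt{nL}$. See Appendix C.2. ∎

## 5 A matching lower bound

**Theorem 5.1 (Minimax lower bound).** *Fix $A\ge2$ and $\gamma\in(0,\frac14]$. There is $c=c(A,\gamma)>0$ with the following property. Suppose that $2\le m\le2\sqrt J$, $L\ge J$ and $n\le J^A$, and that either $m\le A$ or $U\le J^A$. Then there is a problem satisfying (C1)–(C2), with $K=M=2$ and $B=1$, on which every learner has*

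$$
\sup_{\phi^\star,\mu}\ \mathbb E\,\frac1L\sum_{l=1}^L\mathcal G(\widehat R_l;R_l)\ \ge\ c\,J^{-\gamma}\sqrt{\mathfrak r}.
$$

*The supremum may be restricted to finitely supported populations with $\mathbb E_\mu\lambda\lambda^\top\succ0$ and a positive reward gap at every context.*

*For $m=1$, the lower bound $c\min\{1,J/n+D/(nL)\}^{1/2}$ holds for all $U,L,n$.*

*Proof sketch.* The head term and the visitor term come from hypercubes of signs. For $J/\sqrt{nL}$, we split each head into a type and a collection of nuisance bits. The representation gives each type a small unknown preference at each context.

We then tilt the law of the nuisance bits so that the nonlinearity of the logistic link cancels these preferences exactly in all moments up to a chosen order. A Reed–Solomon design lets few bits mask many contexts. Short sessions then have the same law under every hypothesis, and the regulars must learn the hidden signs themselves. See Appendix D. ∎

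**The data requirement.** In the range of Theorem 5.1, and up to logarithms and arbitrarily small powers of $J$, regret $\varepsilon$ is attainable for every class exactly when $n\gtrsim J/\varepsilon^2$ and

$$
nL\gtrsim \frac D{\varepsilon^2}\qquad\text{or}\qquad\Big(nL\gtrsim\frac{J^2}{\varepsilon^4}\ \text{ and }\ Um^2\gtrsim\frac{JD}{\varepsilon^4}\Big).
$$

For large classes, visitors lower the regulars' total budget from $D/\varepsilon^2$ to $J^2/\varepsilon^4$, and no further. In the worst case one comparison per visitor is worthless, while two give the same rate as any fixed number. The hard populations meet the full-rank criterion for diversity in Kang (2026a), so imposing it does not change the rate.

## 6 Conclusion

We determined how short and long sessions combine in personalized alignment. Short sessions remove the dependence on the size of the representation class. They leave an ambiguity, governed only by $J$ and the accuracy, that long sessions must resolve.

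The results are statistical: the learner is not computationally efficient, it uses a known slate law, and its constants are exponential in $B$. We do not claim sharpness for $m>2\sqrt J$ or for $n$ superpolynomial in $J$. For $L<J$ the upper bound still holds, while the lower bound holds with $L$ replaced by $J$.

## Appendix A Related works

**General shared representations.** Maurer et al. (2016), Tripuraneni et al. (2020) and Park et al. (2024) analyze joint fitting of a representation and heads. Their bounds pay for each training user's head and give no consistency at fixed session length. Barreto et al. (2025) study how generalization depends on the numbers of raters and ratings.

**Few samples per task.** Aliakbarpour et al. (2024) metalearn realizable halfspaces over a linear representation from $J+2$ samples per task, with a number of tasks exponential in $J$. They allow task-specific input laws, which we do not. Alon et al. (2024) characterize when bounded task sizes suffice for meta-ERM in the realizable case.

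**Linear representations.** Niu et al. (2024) and Cai et al. (2026) give sharp subspace rates in terms of task diversity. Our visitor term is the analogue of their second-order term. The sharp classification result of Cai et al. uses Gaussian inputs and at least order $J$ samples per task. Even and Massoulié (2025) treat general convex losses. Their one-sample result concerns noiseless regression and uses exponentially many tasks.

**Borrowed ideas.** Using pairs of observations from light tasks to find a subspace, and then calling on heavy tasks, is the strategy of Kong et al. (2020). The sufficiency of label–feature correlations goes back to Chow (1961); see also Patrini et al. (2016). Lemma B.1 uses the rank-one update behind adaptive sampling (Deshpande and Vempala, 2006; Chen et al., 2022). The lower bound combines Assouad's method and moment matching with Minsky–Papert symmetrization and the designs of Nisan and Wigderson (1994).

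**Summary of the distinction.** In linear regression, the subspace found from short tasks contains the users. Here it need not approximate them, and the representation remains unidentified. We measure the remaining ambiguity from both sides.

## Appendix B Technical lemmas

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $Y_i$ are independent centered symmetric $r\times r$ matrices with $\lambda_{\max}(Y_i)\le1$ and $\|\sum_i\mathbb EY_i^2\|_{\rm op}\le v$, then

$$
\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)\ge t\Big)\le r\exp\Big(-\frac{t^2}{2v+2t/3}\Big). \tag{4}
$$

**Lemma B.1 (A few users span all strong directions).** *Let $s$ be a finitely supported random vector with $\|s\|\le1$, and let $\Sigma=\mathbb Ess^\top$. For $N\ge3$, the projection $P$ onto the span of some $N$ support points, with repetitions allowed, satisfies*

$$
\|(I-P)\Sigma(I-P)\|_{\rm op}\le\frac{e\log N}N.
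$$

*Proof.* Put $k=\log N\ge1$. For a projection $P$, let $\Gamma=\Sigma^{1/2}(I-P)\Sigma^{1/2}$. It has trace at most one and the same operator norm as $(I-P)\Sigma(I-P)$.

Adding $s$ to the span gives a new matrix $\Gamma'$ with $0\preceq\Gamma'\preceq\Gamma-ww^\top$, where $w=\Sigma^{1/2}(I-P)s$. Here we used $\|(I-P)s\|\le1$. Note that $\mathbb Eww^\top=\Gamma^2$.

If $v$ is a unit eigenvector of $\Gamma'$ with eigenvalue $b$, Jensen's inequality gives $v^\top\Gamma^kv\ge(v^\top\Gamma v)^k\ge b^k$. Hence

$$
\operatorname{tr}\Gamma'^{\,k+1}\le\operatorname{tr}(\Gamma'\Gamma^k)\le\operatorname{tr}\Gamma^{k+1}-w^\top\Gamma^kw.
$$

Some support point therefore decreases $\operatorname{tr}\Gamma^{k+1}$ by at least $\operatorname{tr}\Gamma^{k+2}$.

Let $x=(\operatorname{tr}\Gamma^{k+1})^{1/k}$. Since $\operatorname{tr}\Gamma\le1$, Hölder's inequality gives $\operatorname{tr}\Gamma^{k+2}\ge x^{k+1}$. The next value satisfies $x'^k\le x^k(1-x)\le x^ke^{-x}$, so either $x'=0$ or $1/x'\ge1/x+1/k$.

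After $N$ steps from $P=0$ we have $x\le k/N$. Then $\|\Gamma\|_{\rm op}\le(k/N)^{k/(k+1)}\le ek/N$. ∎

Below, $\sigma(t)=1/(1+e^{-t})$, and $\bar\xi$ is the average of the coordinates of $\xi$.

**Lemma B.2 (Local cancellation).** *For integers $k,r\ge1$ there are an even $d$ and constants $C_0$ and $\eta_0\in(0,1/d]$ with the following property. For each $\eta\in(0,\eta_0]$ there is $g:\{\pm1\}^d\to[-C_0\eta,C_0\eta]$ such that, for uniform $\xi$,*

$$
\mathbb E\big[(1+g)\,\sigma(\bar\xi+\eta)^a\chi\big]=\mathbb E\big[(1-g)\,\sigma(\bar\xi-\eta)^a\chi\big] \tag{5}
$$

*for $a=0,\dots,k$ and every function $\chi$ of at most $r$ coordinates. In particular, $\mathbb E[g\chi]=0$.*

*Proof.* We take $g$ to be a function of $\bar\xi$. By symmetrization, $\mathbb E[\chi\mid\bar\xi]$ is a polynomial in $\bar\xi$ of degree at most $r$. So it suffices to solve, for $0\le a\le k$ and $0\le b\le r$,

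$$
\mathbb E\Big[g\,\bar\xi^b\big(\sigma(\bar\xi+\eta)^a+\sigma(\bar\xi-\eta)^a\big)\Big]
=\mathbb E\Big[\bar\xi^b\big(\sigma(\bar\xi-\eta)^a-\sigma(\bar\xi+\eta)^a\big)\Big].
$$

The functions $t^b\sigma(t)^a$ are linearly independent on $[-1,1]$. Indeed, multiplying by $(1+e^t)^k$ turns them into a basis for the span of the independent functions $t^be^{at}$.

For large even $d$ they remain independent on the grid of values of $\bar\xi$, because their normalized Gram matrices on that grid converge to a positive definite limit. Fix such a $d$.

Every grid point has positive probability, so the linear system for $g$ has full row rank at $\eta=0$. By continuity, it has a uniformly bounded right inverse for small $\eta$. Its right side is $O(\eta)$. ∎

**Lemma B.3 (Hiding many signs with few bits).** *Fix integers $k,h\ge1$, and take $d,\eta_0$ from Lemma B.2 with $r=2kh$. There are $c_0,C_1>0$, depending only on $k$ and $h$, such that the following holds.*

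*Let $q\ge d$ be prime, $1\le T\le q^{h+1}$, $\eta\le\eta_0$ and $\eta^2Tq\le c_0$. Then there are $d$-element sets $I_1,\dots,I_T\subset[dq]$, a set $\mathcal D\subset\{\pm1\}^T$ of density at least $3/4$, and probability densities $(p_\delta)_{\delta\in\mathcal D}$ relative to the uniform law on $\{\pm1\}^{dq}$, with these properties. We write $\bar\xi_t$ for the average of $\xi$ over $I_t$.*

1. *We have $\frac34\le p_\delta\le\frac54$.*
2. *If $\delta,\delta'\in\mathcal D$ differ in one coordinate, then $|p_\delta-p_{\delta'}|\le C_1\eta$.*
3. *For every $Y_0\subset[T]$ with $|Y_0|\le k$ and all polynomials $Q_t$ of degree at most $k$, the quantity*
$$
\mathbb E\Big[p_\delta\prod_{t\in Y_0}Q_t\big(\sigma(\bar\xi_t+\eta\delta_t)\big)\Big]
$$
*does not depend on $\delta$.*

*Proof.* Identify $[dq]$ with $[d]\times\mathbb F_q$. Let the $I_t$ be the graphs over $[d]$ of $T$ distinct polynomials of degree at most $h$. Any two share at most $h$ points. Put $g_t(\xi)=g(\xi_{I_t})$, and for every $\delta\in\{\pm1\}^T$ define

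$$
p_\delta=\sum_{Y\subset[T],\ |Y|\le k}\ \prod_{t\in Y}\delta_tg_t.
$$

*Moments.* Expand the expectation in item 3. Consider a term whose index set $Y$ contains some $t\notin Y_0$. All factors other than $g_t$ together depend on at most $2kh$ coordinates in $I_t$. After conditioning on the coordinates outside $I_t$, the term vanishes because $\mathbb E[g\chi]=0$.

The remaining terms have $Y\subset Y_0$, and they sum to

$$
\mathbb E\prod_{t\in Y_0}(1+\delta_tg_t)\,Q_t\big(\sigma(\bar\xi_t+\eta\delta_t)\big).
$$

By the same conditioning and (5), flipping any one $\delta_t$ leaves this unchanged. This proves item 3. The case $Y_0=\emptyset$ gives $\mathbb Ep_\delta=1$.

*Positivity.* Let $\mathcal D$ contain those $\delta$ for which $|\sum_t\delta_tg_t(\xi)|\le1/20$ for all $\xi$. By Hoeffding's inequality and a union bound, its complement has density at most

$$
2^{dq+1}\exp\Big(-\frac1{800C_0^2\eta^2T}\Big).
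$$

For small $c_0$ this is at most $1/4$, and also $\sum_tg_t^2\le1/400$. For $\delta\in\mathcal D$ and complex $w$ with $|w|=20$,

$$
\Big|\prod_t(1+w\delta_tg_t)\Big|^2\le\exp\Big(2\operatorname{Re}(w)\sum_t\delta_tg_t+400\sum_tg_t^2\Big)\le e^3.
$$

By Cauchy's estimate, the coefficient of $w^i$ has modulus at most $e^{3/2}20^{-i}$. Since $p_\delta$ is the sum of the coefficients with $i\le k$, we get $|p_\delta-1|\le e^{3/2}/19<1/4$. This proves item 1.

*One flip.* If $\delta,\delta'\in\mathcal D$ differ only at $t$, then

$$
p_\delta-p_{\delta'}=2\delta_tg_t\sum_{Y\not\ni t,\ |Y|\le k-1}\ \prod_{t'\in Y}\delta_{t'}g_{t'}.
$$

The sum $\sum_{t'\ne t}\delta_{t'}g_{t'}$ is the average of the full sums for $\delta$ and $\delta'$, so its modulus is at most $1/20$. The same Cauchy estimate bounds the sum over $Y$ by $5/4$. Item 2 follows with $C_1=3C_0$. ∎

## Appendix C Proofs for Section 4

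### C.1 Proof of Theorem 4.1

If $D\le JN\iota$, then $\mathcal S=\Phi$ satisfies both claims. If $U<41D$, then $m^{-1}\sqrt{JD/U}\ge1/(2\sqrt{41})$, and the claim follows from $\mathcal E_\mu\le C$.

Assume neither case holds. The list has at most $(2JN)^{JN}(3N)^{JN}\le e^{2JN\iota}$ elements.

Rounding a head changes $f_{\phi,\lambda}$ and $s_{\phi,\lambda}$ by at most $C/N$ in norm. Let $\mu^\circ$ be the law of $\lambda^\circ$, and let $\omega^\circ$ be $\omega$ computed under $\mu^\circ$. Each of $\omega,\omega^\circ$ is at most twice the other plus $C/N^2$. The same holds for $\mathcal E_\mu$ and $\mathcal E_{\mu^\circ}$.

**Step 1: the chosen projection passes every test.** Fix $(P,W)$ and condition on a visitor's head. The $v_i$ are i.i.d. with mean $\theta=(\langle g_j,s_\lambda\rangle)_j$, and

$$
|\theta|^2=\|\Pi_W(I-P)s_\lambda\|^2\le1.
$$

Choice probabilities are at most one, so for every unit vector $b$ we have $\mathbb E\langle b,v_i\rangle^2\le\|\sum_jb_jg_j\|^2\le1$. The covariance $V$ of $v_i$ therefore satisfies $V\preceq I$.

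Given the head, $X$ has mean $|\theta|^2$ and variance

$$
\frac{4\theta^\top V\theta}m+\frac{2\operatorname{tr}V^2}{m(m-1)}\le2|\theta|^2+\frac{4J}{m^2}.
$$

Since $\operatorname{Var}|\theta|^2\le\mathbb E|\theta|^2$, averaging over the head gives $\mathbb EX=\omega$ and $\operatorname{Var}X\le3\omega+4J/m^2$.

Each group has at least $U/(82D)$ visitors. By Chebyshev's inequality, its mean is within $C\sqrt{(\omega+J/m^2)D/U}$ of $\omega$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-5D}$.

Both $|\mathcal P|$ and $|\mathcal W|$ are at most $e^{2D}$. So with probability at least $1-e^{-D}\ge1-1/N$, all pairs satisfy

$$
|\widehat\omega-\omega|\le\frac\omega2+C\Big(\frac DU+\frac1m\sqrt{\frac{JD}U}\Big)\le\frac\omega2+\beta,\qquad\beta=\frac{C'}m\sqrt{\frac{JD}U}.
$$

The last inequality uses $D\le U$ and $m\le2\sqrt J$. On this event,

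$$
\max_W\omega(\widehat P,W)\le3\min_P\max_W\omega(P,W)+4\beta.
$$

Apply Lemma B.1 to $s_\lambda$ under $\mu^\circ$. Since $\dim W\le J$, it gives $P\in\mathcal P$ with $\omega^\circ(P,W)\le eJ\log N/N$ for every $W$. Hence $\Omega=\max_W\omega^\circ(\widehat P,W)$, which never exceeds one, satisfies

$$
\mathbb E\,\Omega\le C(J\iota/N+\beta). \tag{6}
$$

**Step 2: a representative panel exists.** Put $\varrho=N/(10\log(4J))$. If $\varrho<1$, then $J\iota/N$ is bounded below and the theorem is trivial. So assume $\varrho\ge1$.

Choose linear coordinates $u(\lambda)$ on the span of the support of $\mu^\circ$ such that $\mathbb E_{\mu^\circ}uu^\top=I$. Draw $\lambda_1,\dots,\lambda_N$ independently from $\mu^\circ$, and write $\mathbb E_N$ for their empirical average. Each of the following holds with probability at least $3/4$:

$$
\sum_j\big\|\mathbb E_N[u_js_\lambda]-\mathbb E_{\mu^\circ}[u_js_\lambda]\big\|^2\le\frac{4J}N, \tag{7}
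$$

$$
\mathbb E_{\mu^\circ}\big[uu^\top\mathbf 1\{|u|^2\le\varrho\}\big]\preceq\mathbb E_N[uu^\top]+\tfrac12I. \tag{8}
$$

For (7), the left side has mean at most $J/N$, and Markov's inequality applies.

For (8), let $Z_i=u(\lambda_i)u(\lambda_i)^\top\mathbf 1\{|u(\lambda_i)|^2\le\varrho\}$. Apply (4) to $Y_i=\mathbb EZ_i-Z_i$, with $v=N\varrho$ and $t=N/2$. The failure probability is at most $Je^{-N/(10\varrho)}=1/4$.

Fix a panel satisfying both. The learner enumerates it in Step 4.

**Step 3: this panel yields a good representation.** Let $E'\supset E$ be defined like $E$, but with the $\tau_j$ ranging over all of $\mathbb L$. Orthogonal projection onto $E'$ acts as an $N\times N$ matrix on the index $i$. Thus the projection of $(\widehat Ps_{\lambda_i})_i$ onto $E'$ lies in the unit ball of $E$.

Let $\tilde s$ be a net point within $1/N$ of this projection, and let $\hat\phi\in\mathcal S$ be its minimizer in (3). Put

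$$
\Delta_\lambda=f_{\hat\phi,\lambda}-f_{\phi^\star,\lambda},\qquad W=W_{\hat\phi,\phi^\star},\qquad\mathcal E=\mathcal E_{\mu^\circ}(\hat\phi).
$$

By linearity, $\Delta_\lambda=\sum_ju_j(\lambda)\zeta_j$ on the support of $\mu^\circ$, with $\zeta_j\in W$ and $\sum_j\|\zeta_j\|^2=\mathcal E$. Also $(\Delta_{\lambda_i})_i\in E'$ and $\|\Delta_\lambda\|\le C$.

Comparing $\hat\phi$ with $\phi^\star$ in (3) and using (2) gives

$$
\frac\kappa2\,\mathbb E_N\|\Delta_\lambda\|^2\le\frac1N\sum_i\langle\tilde s_i-s_{\lambda_i},\Delta_{\lambda_i}\rangle\le\frac CN+\big|\mathbb E_N\langle(I-\widehat P)s_\lambda,\Delta_\lambda\rangle\big|. \tag{9}
$$

The $u_j$ are orthonormal in $L^2(\mu^\circ)$, so Bessel's inequality gives

$$
\sum_j\big\|\Pi_W(I-\widehat P)\,\mathbb E_{\mu^\circ}[u_js_\lambda]\big\|^2\le\Omega.
$$

By this, (7) and Cauchy–Schwarz, the last term of (9) satisfies

$$
\Big|\sum_j\big\langle\Pi_W(I-\widehat P)\mathbb E_N[u_js_\lambda],\zeta_j\big\rangle\Big|\le\big(\sqrt\Omega+2\sqrt{J/N}\big)\sqrt{\mathcal E}. \tag{10}
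$$

Take the trace of (8) against the Gram matrix of the $\zeta_j$. Since $\mu^\circ(|u|^2>\varrho)\le J/\varrho$, we obtain

$$
\mathcal E\le\mathbb E_N\|\Delta_\lambda\|^2+\tfrac12\mathcal E+CJ/\varrho.
$$

Together with (9) and (10), this gives

$$
\mathcal E\le C\big(\sqrt\Omega+\sqrt{J/N}\big)\sqrt{\mathcal E}+CJ\iota/N.
$$

Hence $\mathcal E\le C(\Omega+J\iota/N)$. Undoing the rounding and applying (6) completes the proof. ∎

### C.2 Proof of Theorem 4.2

Condition on the visitors' data and on the regulars' heads. For a candidate $F=(\phi,\lambda_1,\dots,\lambda_L)\in\mathcal F=\mathcal S\times\Lambda_N^L$, put

$$
d(F)=\frac1L\sum_l\|f_{\phi,\lambda_l}-f_{R_l}\|^2.
$$

Let $Z(F)$ be its empirical loss minus that of the truth. This is an average of $nL$ independent bounded variables. Their average second moment is at most $2d(F)$, because $\ell(\cdot,y)$ is $\sqrt2$-Lipschitz. By (2), $\kappa d(F)/2\le\mathbb EZ(F)\le d(F)/2$.

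Bernstein's inequality and a union bound show that, with probability at least $1-1/(nL)$, every $F\in\mathcal F$ satisfies

$$
|Z(F)-\mathbb EZ(F)|\le\frac\kappa4d(F)+C\frac{\log(2nL|\mathcal F|)}{nL}.
$$

On this event the minimizer $\widehat F$ satisfies

$$
d(\widehat F)\le C\min_Fd(F)+C\frac{\log(2nL|\mathcal F|)}{nL}.
$$

Compare with the element of $\mathcal S$ minimizing $\mathcal E_\mu$, paired with the rounded true heads. That element is independent of the regulars. Since $d\le C$ always,

$$
\mathbb E\,d(\widehat F)\le C\Big(\mathbb E\min_{\phi\in\mathcal S}\mathcal E_\mu(\phi)+\frac{\mathbb E\log|\mathcal S|}{nL}+\frac{J\iota}n\Big).
$$

For $\mathcal S=\Phi$, this is at most $C(D/(nL)+J\iota/n)$. For the shortlist, insert Theorem 4.1 and use $N\asymp\sqrt{nL}$. In both cases the bound is $C\,\mathfrak r\log(3JnL)$, where the cap at one follows from $d\le C$. The regret bound follows from (1) and Jensen's inequality. ∎

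## Appendix D Proof of Theorem 5.1

**Conventions.** Contexts are uniform on a finite set, and $\pi_0$ is uniform on two responses $a=\pm1$. We take $\phi(x,a)=a\psi(x)/2$, so the reward gap is $F(x)=\langle\lambda,\psi(x)\rangle$. A wrong recommendation at $x$ costs $|F(x)|$.

We help the learner by making every slate contain both responses. Each observation is then a context and a sign that equals $+1$ with probability $\sigma(F(x))$. The original data can be simulated from these.

We bound the regret of regular 1 under a prior. The same argument applies to every regular, and removing other regulars cannot help. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is subadditive over products and satisfies $\mathrm{TV}\le H$.

We have $\mathfrak r\le\mathfrak r_1+\mathfrak r_2+\mathfrak r_3$, where

$$
\mathfrak r_1=\min\Big\{1,\frac Jn\Big\},\quad
\mathfrak r_2=\min\Big\{1,\frac D{nL},\frac1m\sqrt{\frac{JD}U}\Big\},\quad
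\mathfrak r_3=\min\Big\{1,\frac D{nL},\frac J{\sqrt{nL}}\Big\}.
$$

It suffices to treat each term separately. Throughout, $\theta=\tanh(\eta/2)\le\eta/2$.

### D.1 The head term

Take contexts $j\in[J]$, the single representation $\psi(j)=\eta e_j$, and $\mu$ uniform on $\Lambda=\{\pm1\}^J$. Other users are independent of regular 1's head.

Flipping coordinate $j$ of that head changes the data by $H^2\le2\theta^2n/J$. For $\eta^2=\min\{1,J/(2n)\}$ this is at most $1/4$. The recommendation at $j$ is then wrong with probability at least $1/4$, so the regret is at least $\eta/4\ge c\sqrt{\mathfrak r_1}$.

### D.2 The visitor term

If $D<J$, then $D/(nL)\le J/n$ and D.1 suffices. Otherwise let $T=\lfloor D/J\rfloor$. Use contexts $(j,t)\in[J]\times[T]$ and the representations

$$
\psi_\delta(j,t)=\eta\delta_{jt}e_j,\qquad\delta\in\{\pm1\}^{JT}.
$$

Give $\delta$ the uniform prior and let $\mu$ be uniform on $\{\pm1\}^J$. Reveal the regulars' heads. Flipping $\delta_{jt}$ changes their data by $H^2\le2\theta^2nL/(JT)$.

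Now condition on one visitor's contexts. Suppose $k$ of them equal $(j,t)$, and $k'$ have the form $(j,t')$ with $t'\ne t$. Multiply the latter labels by the corresponding unchanged signs $\delta_{jt'}$. All other labels are independent of these and are unaffected by the flip.

Write the laws of $k$ independent signs of mean $\pm\theta$ as $(1\pm u_k)\bar Q_k$, where $\bar Q_k$ is their average. After averaging over $\lambda_j$, the $k+k'$ labels have density $1+\delta_{jt}u_ku_{k'}$ relative to $\bar Q_k\otimes\bar Q_{k'}$.

For $|b|\le1$ we have $b^2\le(\sqrt{1+b}-\sqrt{1-b})^2\le2b^2$. Subadditivity therefore gives $\mathbb Eu_k^2\le2k\theta^2$, and the flip costs

$$
H^2\le2\,\mathbb Eu_k^2\,\mathbb Eu_{k'}^2\le8kk'\theta^4.
$$

Since $\mathbb E[kk']\le m(m-1)/(J^2T)$ and $JT\ge D/2$, the total over all users is

$$
H^2\le\frac{\eta^2nL}D+\frac{\eta^4Um(m-1)}{JD}.
$$

Take $\eta^2=\mathfrak r_2/8$, so that $H^2\le1/4$. Given regular 1's head, the recommendation at $(j,t)$ is a test of $\delta_{jt}$. The regret is thus at least $\eta/4$.

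For $m=1$ the second term vanishes, and we may take $\eta^2=\frac18\min\{1,D/(nL)\}$. Together with D.1, this proves the last claim of the theorem.

In D.1 and D.2, $\mathbb E\lambda\lambda^\top=I$ and every gap has size $\eta$.

### D.3 The term that visitors cannot remove

Constants in this subsection depend only on $A$ and $\gamma$. If $L>n$ or $D<JL$, then $\mathfrak r_3\le\mathfrak r_1$. If $J$ is bounded, then $n\le J^A$ makes $\mathfrak r_1$ bounded below. So assume that $J\le L\le n$, that $D\ge JL$, and that $J$ is sufficiently large.

**Parameters.** Use Lemma B.3 with $k=\lceil4(A+2)\rceil$ and $h=\lceil A/\gamma\rceil$. Set

$$
T=\Big\lfloor\min\Big\{\frac D{J^2},\frac{\sqrt{nL}}J\Big\}\Big\rfloor\ge1.
$$

Since $T\le J^A$, Bertrand's postulate gives a prime $q$ with $\max\{d,T^{1/(h+1)}\}\le q\le CJ^\gamma$. Put

$$
G=\Big\lfloor\frac J{2dq}\Big\rfloor\asymp\frac Jq,\qquad J_1=J-Gdq\ge\frac J2,\qquad\eta^2=c_2\frac{J^2T}{q\,nL}.
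$$

Then $\eta^2Tq\le c_2$, so the lemma applies when $c_2$ is small. Moreover, $\eta^2\ge c_2\,\mathfrak r_3/(2q)$.

**Construction.** Contexts are pairs $(b,t)\in[G]\times[T]$, and we call $b$ the block. The head domain consists of the vectors

$$
\lambda=(e_j,\xi^1,\dots,\xi^G),\qquad j\in[J_1],\quad\xi^b\in\{\pm1\}^{dq}.
$$

We call $j$ the type. A hypothesis is an array $\delta=(\delta^{j,b})\in\mathcal D^{J_1G}$, and the prior is uniform.

The vector $\psi_\delta(b,t)$ has entry $\eta\delta^{j,b}_t$ at type coordinate $j$, entry $1/d$ on the coordinates $I_t$ of block $b$, and zero elsewhere. Thus

$$
F(b,t)=\bar\xi^b_t+\eta\,\delta^{j,b}_t.
$$

Under $\mu_\delta$ the type is uniform. Given type $j$, the blocks $\xi^b$ are independent with densities $p_{\delta^{j,b}}$.

Condition (C1) holds because $|F|\le2$ and $\log|\Phi|\le J_1GT\le J^2T\le D$. The support of $\mu_\delta$ is the whole head domain, which spans $\mathbb R^J$. Since $\bar\xi^b_t$ is a multiple of $2/d$ and $\eta\le1/d$, every gap has size at least $\eta$.

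**Visitors are uninformative.** Condition on a visitor's type and contexts, whose law does not depend on $\delta$. The probability of any label sequence factors over blocks. If no block contains more than $k$ comparisons, every factor has the form in Lemma B.3(3) and is independent of $\delta$.

When $m\le A$ this always happens, so the visitors' data have exactly the same law for all $\delta$, whatever $U$ is.

Otherwise $U\le J^A$. Since $m/G\le CJ^{-1/4}$, the probability that some visitor has more than $k$ comparisons in one block is at most

$$
UG(m/G)^{k+1}\le C/J.
$$

In both cases, the visitors' laws under any two hypotheses are within $C/J$ in total variation.

**Regulars cannot learn a given sign.** Reveal the regulars' heads. Condition on regular 1 having type $j$, and fix a context $(b,t)$. Let $\delta,\delta'$ be hypotheses differing only in $\delta^{j,b}_t$.

Only regulars of type $j$ are affected, and their expected number is at most $1+L/J_1\le3L/J$. For each of them, items 1 and 2 of Lemma B.3 bound the chi-square divergence, and hence the KL divergence, between the head laws by $C\eta^2$. Given the head, the labels add at most $C\eta^2n/(GT)$.

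Since $GT\le JT\le n$, the total KL divergence is at most

$$
C\eta^2\frac{nL}{JGT}\le C'c_2.
$$

Let $\mathcal Z$ be the event that regular 1 has $\bar\xi^b_t=0$. Under every hypothesis its probability is at least $c_1=\frac34\binom d{d/2}2^{-d}$. Choose $c_2$ small and $J$ large. By Pinsker's inequality and the visitor bound, the complete data laws under $\delta$ and $\delta'$ are then within $c_1/2$ in total variation.

On $\mathcal Z$ the two hypotheses have opposite optimal responses at $(b,t)$, and a mistake costs $\eta$. Therefore

$$
\mathbb P_\delta(\mathcal Z,\text{ mistake})+\mathbb P_{\delta'}(\mathcal Z,\text{ mistake})\ge\mathbb P_\delta(\mathcal Z)-\frac{c_1}2\ge\frac{c_1}2.
$$

Because $\mathcal D$ has density at least $3/4$, at least half of its elements remain in $\mathcal D$ when coordinate $t$ is flipped. Such pairs of hypotheses thus carry at least half of the prior mass.

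Averaging over pairs, types and contexts, the regret is at least

$$
\frac{c_1\eta}8\ge cJ^{-\gamma}\sqrt{\mathfrak r_3}.
$$

Choosing the construction that corresponds to the largest of $\mathfrak r_1,\mathfrak r_2,\mathfrak r_3$ proves the theorem. ∎
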